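# Choosing root orderings in levelwise single cell construction is NP-hard, with a doubly exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The levelwise construction of Nalbach, Ábrahám, Specht, Brown, Davenport and England builds a sign-invariant cylindrical cell around a sample point. On each level a heuristic picks an ordering of the real roots, and this ordering determines which resultants are computed. We ask how close a heuristic can come to the best sequence of choices when the variable ordering is fixed and no auxiliary polynomials are added.

For quadratic polynomials in $n$ variables, we show that it is NP-hard to distinguish two cases. In the first, some choice of orderings needs fewer than $3n$ polynomials, all of degree at most two. In the second, every choice produces at least $2^{2^{(1/3-o(1))n}}$ irreducible polynomials and a degree at least that large. It is also NP-hard to decide whether failure by nullification can be avoided. For linear polynomials, it is NP-hard to approximate the largest attainable cell volume within a factor exponential in the input length. These reductions use numbers written in binary.

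For heuristics with bounded lookahead, the same gaps hold without any complexity assumption. The exclusion of auxiliary polynomials matters: on one family of our inputs, a single additional linear polynomial removes a doubly exponential growth that no ordering avoids.

**Keywords:** Cylindrical algebraic decomposition, Single cell construction, Root orderings, Hardness of approximation, Proof search

## 1. Introduction

In this paper we prove limits on what heuristics can achieve in the levelwise construction of a single cylindrical algebraic cell. We first describe the setting, then our two main results, and then the plan of the paper.

### 1.1. Single cells and root orderings

Given a set $P$ of polynomials and a sample point $s$, single cell construction returns a cylindrical cell around $s$ on which each member of $P$ has constant sign. It is a local version of Collins' cylindrical algebraic decomposition (CAD) [2]. The NLSAT algorithm [3] uses it to turn a conflict into a learned clause.

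Nalbach et al. [1] build the cell one variable at a time, from the highest variable down. On each level the roots nearest to the sample become the bounds, and all other roots must be kept from crossing them. A root can be compared with a bound directly or through roots in between. Each comparison of two polynomials costs a resultant. The set of comparisons is called an *indexed root ordering*.

The proof system of [1] is correct for every admissible ordering, so the choice is left to a heuristic. In the experiments of [1], the virtual best of three heuristics solves noticeably more instances than each of them alone. Its authors regard exhaustive search over the orderings as impractical and propose better heuristics as future work. This raises two questions. How much can be gained from good orderings? How much of that gain can an efficient heuristic guarantee?

We answer both in the worst case. Like the heuristics of [1], we keep the variable ordering fixed and use only roots of input and projection polynomials. Numbers are written in binary.

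### 1.2. First contribution: The cost of the projection

The gain can be doubly exponential, and unless P = NP every polynomial-time heuristic sometimes misses it. We encode a SUBSET SUM instance in quadratic polynomials so that the first orderings of any execution select a subset. If the subset is a solution, the construction can finish with linearly many polynomials of degree at most two. Otherwise the degree and the number of projection polynomials become doubly exponential, whatever is chosen later (Theorem 5.1).

No larger type of gap is possible for the degree, since one projection step turns total degree $d$ into at most $2d^2$. The same reduction shows that it is NP-hard to decide whether the construction can return a cell at all (Theorem 5.2).

### 1.3. Second contribution: The size of the cell

The heuristics of [1] are designed under the idealization that resultants have no irrelevant roots. For linear polynomials this idealization is exact. Even there, finding orderings that give a large cell is NP-hard, and it remains so if we accept a loss of volume exponential in the input length (Theorem 4.1).

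### 1.4. Plan of the paper

Section 2 states the properties of the levelwise construction that we use. Section 3 discusses previous work and the optimization of one level. Section 4 encodes subsets in root orderings and proves the result on volume. Section 5 proves the doubly exponential gap. Section 6 draws the consequences for heuristics, and Section 7 concludes. The algebraic part of the main proof is in Appendix A.

## 2. Preliminaries

### 2.1. Polynomials and roots

The variables $x_1\prec\dots\prec x_n$ are ordered, and we often give them other names. The *level* of a polynomial is the index of its highest variable. Leading coefficients, discriminants and resultants refer to that variable. Irreducibility is over $\mathbb Q$, and we identify polynomials that differ by a non-zero constant factor. The input $P$ always contains a polynomial of level $n$.

Fix a sample $s$. A *root* $\xi$ of a polynomial $p$ of level $i$ is a real root of $p(s_1,\dots,s_{i-1},x_i)$, labelled by $p$. We write $\xi.p$ for the polynomial and $\xi(s)$ for the value.

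### 2.2. Runs of the levelwise construction

**Definition 2.1 (Run).** A *run* on $(P,s)$ is an execution of [1, Algorithm 1] whose intervals and orderings use only roots of polynomials that have to be made sign-invariant. This is the convention of [1, Section 5.2].

Let $P_i$ be the set of irreducible polynomials of level $i$ that are factors of the input or are passed down from higher levels. The *polynomials of the run* are the members of all $P_i$. Level $i$ is *regular* if neither a member of $P_i$ nor its leading coefficient vanishes at $s$.

On a regular level $i\ge2$, the rules of [1, Section 4] amount to the following.

- **(R1)** The cell is bounded in $x_i$ by $l$ and $u$. Here $l$ is a nearest root below $s_i$, or $-\infty$ if there is none. Likewise $u$ is a nearest root above $s_i$, or $\infty$.
- **(R2)** The run chooses an *ordering*, that is, an acyclic set of pairs $(\xi,\xi')$ of roots with $\xi(s)\le\xi'(s)$. Every root must have a directed path, possibly empty, to $l$ or from $u$. If $i<n$ and both bounds are finite, there must also be a path from $l$ to $u$. Every such set may be chosen, including sets with redundant pairs.
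- **(R3)** The run passes down exactly the irreducible factors of the discriminant and leading coefficient of each $p\in P_i$, and of $\operatorname{res}(\xi.p,\xi'.p)$ for each pair with $\xi.p\ne\xi'.p$.

The path from $l$ to $u$ comes from the connectedness rule, which is needed below the top level (see [1, Section 6.3]). No other coefficient appears in (R3), because [1, Algorithm 3] finds that the leading coefficient already excludes nullification. On level 1, the cell is the interval between the nearest roots, or the point $s_1$ if that is a root.

The *resultant graph* of an ordering has as vertices the members of $P_i$ that have a root. Two of them are adjacent if they occur in a common pair.

**Lemma 2.1.** *Consider a regular level $i\ge 2$.*

*(a) Each root other than $l$ and $u$ is paired with a root that lies on the same side of $s_i$ and is no farther from $s_i$.*

*(b) If $i<n$ and both bounds are finite, then $(l,u)$ is a pair.*

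*(c) If $i<n$, then the resultant graph is connected or empty.*

*Proof.* For (a), use the first pair of the path to $l$ or the last pair of the path from $u$. For (b), the path from $l$ to $u$ contains a pair $(\xi,\xi')$ with $\xi(s)<s_i<\xi'(s)$. There are paths from $l$ to $\xi$ and from $\xi$ to $l$, so $\xi=l$ by acyclicity. In the same way $\xi'=u$. Part (c) follows from (R2). ∎

### 2.3. Subset sums

An *instance* consists of positive integers $a_1,\dots,a_r$ with sum $A$ and an integer $T$ with $0\le T\le A$. For $S\subseteq\{1,\dots,r\}$ we write $a(S)=\sum_{j\in S}a_j$. We call $S$ a *solution* if $a(S)=T$. Deciding whether a solution exists is NP-complete, as is VERTEX COVER [4].

## 3. Root orderings as an optimization problem

### 3.1. Previous work on choices in cell construction

In the refinement-based construction of Brown and Košta [5], the cell depends on the order in which polynomials are merged. Brown and Daves [6] choose that order by machine learning. Indexed root orderings were introduced in [1], together with the heuristics BIGGEST CELL, LOWEST DEGREE BARRIERS, CHAIN and FULL. Perkampus [7] applies combinatorial optimization to the levelwise construction. Later work changes the construction itself, by weakening delineability [8] or by adding auxiliary polynomials [9]. We know of no earlier hardness result for the choice of root orderings.

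Doubly exponential lower bounds for a full CAD are due to Davenport and Heintz [10] and to Brown and Davenport [11]. The latter also exhibit a doubly exponential gap between two *variable* orderings. Our gap occurs for one cell under one variable ordering, and the good choice is hard to find. The form of the result follows the theorem of Atserias and Müller [12] that short resolution proofs are NP-hard to find.

Our source of growth starts from a remark in [1, Section 6.4]: the discriminant of an irreducible polynomial records all crossings between its branches, relevant or not. We combine this with minimal polynomials of sums of square roots, in the manner of the Swinnerton-Dyer polynomials [13].

### 3.2. Optimizing one level

We first note that one level is easy if each resultant has its own price. We include this for contrast and claim no priority for it. We could not consult the full text of [7], and we recall a spanning tree option in the levelwise code of the Z3 solver that resembles part (b).

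**Proposition 3.1.** *Consider a regular level $1<i<n$ on which $m$ polynomials have roots, with the roots already sorted.*

*(a) For non-negative rational costs on pairs of polynomials, an ordering whose resultant graph has minimum cost can be found in polynomial time.*

*(b) Some ordering needs at most $m$ resultants. For each $m\ge3$ this bound is attained.*

*Proof.* For a polynomial $p$ with a root above $s_i$, let $\mu(p)$ be the least value of such a root. A graph $G$ contains the resultant graph of an ordering with bounds $l,u$ if and only if the following hold.

1. If both bounds are finite, then $l.p$ and $u.p$ are equal or adjacent.
2. Each non-empty set $\{p:\mu(p)\le t\}$ induces a connected subgraph.
3. The corresponding condition holds below $s_i$.

Necessity follows from (R2) and Lemma 2.1(b). Conversely, by condition 2 we can list the polynomials with a root above $s_i$ by increasing $\mu$, starting with $u.p$, so that each later one has an earlier neighbour. We pair the nearest upper roots of these neighbours. The other upper roots of a polynomial are paired with its own nearest upper root, at no cost. We treat the lower side likewise and add $(l,u)$.

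(a) For each value $t$ of $\mu$, take the complete graph on $\{\mu\le t\}$, contract $\{\mu<t\}$ to one vertex, and delete loops. These graphs have disjoint edge sets. Condition 2 says that $G$ spans the direct sum of their graphic matroids. Condition 3 gives a second matroid. The complements of common spanning sets are the common independent sets of the two duals. A common independent set of maximum weight can be found in polynomial time [14, Chapter 41]. For condition 1, try all of the at most $m^2$ choices of bounds, paying for their edge in advance.

(b) Rank the $m$ polynomials twice, by the distance of their nearest root below and above $s_i$. Break ties arbitrarily and put polynomials without such a root last. Call a polynomial *minimal* if no other precedes it in both rankings. The two rankings order the minimal polynomials in opposite ways, and we join them in a path in that order. We join every other polynomial to one that precedes it in both rankings. This takes $m-1$ edges. In each ranking, every polynomial but the first now has an earlier neighbour, which gives conditions 2 and 3. One more edge gives condition 1.

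For the lower bound take $i=2$, $s=0$ and $p_j=(x_2+j)(x_2-m-1+j)-x_1$ for $1\le j\le m$. The graph $G$ must be connected, contain the edge $p_1p_m$, and stay connected when either $p_1$ or $p_m$ is deleted. In a tree, $p_1$ and $p_m$ would be adjacent leaves, which is impossible for $m\ge3$. ∎

BIGGEST CELL uses $2m-3$ resultants on the last example. So the worst-case count of two resultants per polynomial in [1, Section 6.2] can be halved, and no more. Once we account for resultants that coincide, however, even the plane is hard.

**Proposition 3.2.** *For linear polynomials in two variables, minimizing the number of polynomials of a run is NP-hard.*

*Proof.* Take a graph with vertices $1,\dots,\nu$ and edges $e_1,e_2,\dots$. Put $d_0=\nu$ and $d_j=(j+2)d_{j-1}$. For $e_j=\{a,b\}$ take the three lines
$$x_2=d_j-jx_1,\qquad x_2=d_j-ja,\qquad x_2=d_j-jb,$$
and let $s=(0,0)$. The roots of these three lines lie in $(d_{j-1},d_j]$, and the slanted line has the highest. The lowest line overall is horizontal. Pairing the other horizontal lines with it passes nothing down.

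The $j$-th slanted line must be paired with a lower line. Its own horizontal lines give $x_1-a$ and $x_1-b$. A line of an earlier edge crosses it at a value of $x_1$ in $(d_{j-1},d_j)$. These intervals are disjoint and contain no vertex.

A vertex cover therefore gives a run with at most as many polynomials on level 1. Conversely, take the vertices that occur as roots on level 1 of a run. Each edge that they miss accounts for a further polynomial of its own, which we exchange for one of its endpoints. This gives a vertex cover of size at most $|P_1|$. ∎

## 4. Selecting subsets by root orderings

### 4.1. Motivating example

**Example 4.1.** Let $c\prec b$, and take the polynomials $b$, $b-4$ and $b-c$ at the sample $b=-1$, $c=6$. The roots in $b$ have the values $0<4<6$, and the upper bound is $0$. The root $4$ must be paired with $0$, which gives a constant resultant. For the root $c$ there is a choice. BIGGEST CELL pairs it with $0$ and passes down $c$. CHAIN pairs it with $4$ and passes down $c-4$.

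The ordering thus hands one of two numbers to the next level. We now make $r$ such choices and force the run to add up the results.

### 4.2. The selector

Let $\alpha_1,\dots,\alpha_r\in\mathbb Q[x_1]$ have degree at most one, and let $M$ satisfy $0<\alpha_j(s)<M$ for all $j$. We write $\alpha(S)=\sum_{j\in S}\alpha_j$. The highest variables, all above $x_1$, are
$$w\prec c_r\prec\dots\prec c_1\prec b_r\prec\dots\prec b_1,$$
with sample values $b_j=-1$, $c_j=M$ and $w=(r+1)M$. The *selector* consists of the polynomials
$$b_j+2,\quad b_j,\quad b_j-\alpha_j,\quad b_j-c_j\quad(1\le j\le r),\qquad w-c_1-\dots-c_r .$$
No other input polynomial will involve a variable $b_j$ or $c_j$. We name the four roots in $b_j$ by the expressions $-2$, $0$, $\alpha_j$ and $c_j$.

**Definition 4.1 (Selected set, plain run).** A run *selects* the set $S$ of all $j$ for which its ordering in $b_j$ contains $(\alpha_j,c_j)$. It is *plain* if each of these orderings contains exactly one of $(0,c_j)$ and $(\alpha_j,c_j)$, and otherwise at most $(-2,0)$ and $(0,\alpha_j)$.

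By (R2), every set $S$ is selected by some plain run. The next lemma also covers runs that use redundant pairs.

**Lemma 4.1.** *In a run that selects $S$, the levels above $w$ are regular, and the following hold.*

*(a) To the level of $w$ they pass down $w-\alpha(S)$, and possibly further polynomials $w-\gamma$. Here $\gamma=\beta_1+\dots+\beta_r$, with $\beta_j\in\{-2,0,\alpha_j\}$ for $j\in S$ and $\beta_j\in\{-2,0\}$ for $j\notin S$.*

*(b) Below the level of $w$ they pass down only polynomials in $x_1$, among them all non-constant $\alpha_j$. If all $\alpha_j$ are constant, they pass nothing there.*

*(c) In a plain run they contain $6r$ polynomials. To the remaining levels they pass down only $w-\alpha(S)$ and the non-constant $\alpha_j$.*

*Proof.* On the level of $b_j$ the bounds are $-2$ and $0$. By Lemma 2.1(a), the ordering contains $(0,\alpha_j)$ and at least one of $(0,c_j)$ and $(\alpha_j,c_j)$. The resultants involving $b_j-c_j$ are the polynomials $c_j-\beta$ for $\beta$ in some set $B_j\subseteq\{-2,0,\alpha_j\}$. Put $\beta_j^*=\alpha_j$ if $j\in S$, and $\beta_j^*=0$ otherwise. Then $\beta_j^*$ is the unique member of $B_j$ of largest value at $s$.

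We claim that the other polynomials on the level of $c_j$ have the form
$$w-\gamma-c_j-\dots-c_r,\qquad \gamma\in B_1+\dots+B_{j-1},$$
and that $\gamma^*=\beta_1^*+\dots+\beta_{j-1}^*$ occurs. For $j=1$ this is the input.

Assume the claim for $j$. The roots of the polynomials $c_j-\beta$ lie below the sample value $M$. The other roots have the values
$$(r+1)M-\gamma(s)-(r-j)M\ \ge\ 2M .$$
So the level is regular, the lower bound belongs to $\beta_j^*$, and the upper bound belongs to $\gamma^*$. By Lemma 2.1(b) their resultant is computed. A resultant between polynomials of the two kinds equals $w-(\gamma+\beta)-c_{j+1}-\dots-c_r$. This proves the claim for $j+1$, and for $j=r$ it proves (a).

Every resultant not yet mentioned is a rational linear combination of $1$ and the $\alpha_j$. The pair $(0,\alpha_j)$ gives $\alpha_j$ itself. This proves (b). In a plain run $B_j=\{\beta_j^*\}$, so the level of each $c_j$ has exactly two polynomials. This proves (c). ∎

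### 4.3. The volume of the cell

**Theorem 4.1.** *Given an instance and an integer $C\ge2$ in binary, one can compute in polynomial time a set $P$ of linear polynomials in $2r+2$ variables, a sample $s$ and a number $W>0$ such that:*

*(a) every run on $(P,s)$ returns a bounded cell;*

*(b) a plain run that selects a solution returns a cell of volume at least $CW$;*

*(c) a run that selects a non-solution returns a cell of volume at most $W$.*

*Proof.* Use the selector with $\alpha_j=1+a_jx_1$, $s_1=0$ and $M=2$. The only variable below $w$ is $x_1$. Put $W=((3r+3)(A+1))^{r+2}$ and add
$$f^+=w-(2r+3)-Tx_1,\qquad f^-=w+(2r+1)-Tx_1,\qquad x_1-CW .$$

Consider a run that selects $S$. The sample value of $w$ is $2r+2$, and every $\gamma$ in Lemma 4.1 satisfies $-2r\le\gamma(s)\le r$. So the level of $w$ is regular, and the run returns a cell. The lower bound in $w$ is $\alpha(S)=|S|+a(S)x_1$, and the upper bound is the root of $f^+$. By Lemma 2.1(b), the run computes their difference
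$$\Delta=2r+3-|S|+(T-a(S))x_1 .$$

Let $I$ be the interval of the cell in $x_1$. The polynomials $\alpha_j$ and $x_1-CW$ give $I\subseteq[-1,CW]$. Put $c_j'=c_j-\beta_j^*$ and $w'=w-\alpha(S)$. By the bounds found in the proof of Lemma 4.1, the cross-section of the cell over $x_1\in I$ is
$$-2<b_j<0,\qquad c_j'>0,\qquad c_1'+\dots+c_r'<w'<\Delta .$$
This proves (a) and shows that the volume is
$$\frac{2^r}{(r+1)!}\int_I\Delta^{r+1}\,dx_1. \tag{1}$$

Suppose the run is plain and $a(S)=T$. The three polynomials on the level of $w$ then differ by constants, so they pass nothing down. Hence $I\supseteq(0,CW)$. Moreover $\Delta$ is a constant larger than $r+1$. Now (1) gives (b).

If $a(S)>T$, then $\Delta$ has a root in $(0,2r+3]$. Suppose instead that $a(S)<T$. The root of $f^-$ lies below all other roots in $w$, so Lemma 2.1(a) pairs it with the root of some $w-\gamma$. The resultant is $\gamma+2r+1-Tx_1$. Its constant term lies in $[1,3r+1]$, and its slope is at most $a(S)-T\le-1$. So it has a root in $(0,3r+1]$.

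In both cases $I\subseteq[-1,3r+2]$, and $0<\Delta\le(3r+2)(A+1)$ on $I$. Since $2^r\le(r+1)!$, formula (1) gives (c). ∎

The number $C$ enters only one coefficient. We can therefore let $\log C$ make up a constant fraction of the length of $(P,s)$. It follows that the largest volume of a run is NP-hard to approximate within a factor exponential in that length.

## 5. A doubly exponential gap

We now attach two parts below the selector. The first turns a wrong subset into one fixed linear polynomial $q$. The second is cheap on its own and grows doubly exponentially once $q$ is present.

### 5.1. The switch

Use the selector with the constants $\alpha_j=2a_j$ and $M=2A+2$. Directly below $w$ place the variables $t_0\prec v'\prec v$, with sample values $t_0=-1$, $v'=0$ and $v=(r+2)M$. Put $q=t_0-2$. The *switch* consists of the selector and
$$f=(w-2T)^2-v^2-1,\qquad h=v-v'q .$$
No other input polynomial will involve a variable above $t_0$.

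**Lemma 5.1.** *In every run, the levels above $t_0$ are regular. To the remaining levels they pass down either $q$ alone or nothing. If the run selects a non-solution, they pass down $q$. If the run is plain and selects a solution, they pass down nothing and contain $6r+4$ polynomials, all of total degree at most two.*

*Proof.* Let the run select $S$.

*Level of $w$.* By Lemma 4.1, this level contains $f$ and polynomials $w-\gamma$. Each $\gamma$ is an even integer with $|\gamma|<M$, and the largest is $2a(S)$. One root of $f$ lies below $-2M$ and the other above $(r+2)M$. The level is thus regular, and its bounds are $2a(S)$ and the upper root of $f$.

The discriminant of $f$ gives $v^2+1$. The resultant of $f$ and $w-\gamma$ is
$$v^2-\kappa,\qquad \kappa=(\gamma-2T)^2-1 .$$
For $\gamma=2a(S)$ it is computed by Lemma 2.1(b). Nothing else is passed down. Since $\kappa\equiv3\pmod4$, it is not a square. We have $\kappa=-1$ if $\gamma=2T$, and $3\le\kappa<4M^2$ otherwise.

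*Level of $v$.* This level contains $h$, whose root has the value $0$, and polynomials $v^2-\kappa$. It is regular. If only $\kappa=-1$ occurs, then $h$ is the only polynomial with a root, and nothing is passed down. This is the case for a plain run that selects a solution. Such a run has two polynomials on each of the levels of $w$ and $v$, and none on the level of $v'$.

Otherwise some $\kappa\ge3$ occurs, as it must if $S$ is not a solution. By Lemma 2.1(c), $h$ has a neighbour in the resultant graph. Resultants among the $v^2-\kappa$ are constant. So the level passes down a non-empty set of polynomials $v'^2q^2-\kappa$ with $\kappa\ge3$. They are irreducible because $\kappa$ is not a square.

*Level of $v'$.* These polynomials have the value $-\kappa$ at $s$, and their leading coefficient has the value $9$. So the level is regular. The leading coefficients, discriminants and resultants are $q^2$, $4\kappa q^2$ and $(\kappa-\kappa')^2q^4$. Exactly $q$ is passed down. ∎

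### 5.2. The dormant system

For $k\ge1$, take as the lowest variables
$$x_1\prec x_2\prec z_1\prec\dots\prec z_{k+1}\prec y_k\prec\dots\prec y_0\prec t_k\prec\dots\prec t_0,$$
and write $y_{k+1}$ for $x_2$. The sample values are $t_j=-1$, $y_j=x_2=1$, $x_1=0$ and $z_j=\pi_j$, where $\pi_j$ is the $j$-th odd prime. The set $D_k$ consists of the $2k+2$ polynomials
$$t_j-t_{j+1}^2\quad(0\le j<k),\qquad t_k-y_0^2+x_1,\qquad (y_j-y_{j+1})^2-z_{j+1}\quad(0\le j\le k).$$

**Proposition 5.1.** *Suppose that $t_0$ is not the highest variable, and that the input polynomials in the variables above listed are exactly those of $D_k$. Put $N=2^k$.*

*(a) If the higher levels of a run pass down nothing, then the listed levels are regular and contain only $D_k$ and $z_1,\dots,z_{k+1}$.*

*(b) If they pass down exactly $q$, then the listed levels are regular. They contain a polynomial of degree $2^N$ in $z_1$, and at least $2^N/N^2$ polynomials of level 2.*

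Part (a) follows from (R3). Each level has at most one polynomial, this polynomial is monic, and the only non-constant discriminants are the $4z_j$.

Part (b) is proved in Appendix A. The idea is as follows. The levels of the $t_j$ turn $q$ into a polynomial with the roots $\pm\sqrt{x_1+\rho}$, where $\rho$ runs through the $N$ roots of $X^N-2$. The levels of the $y_j$ add $\pm\sqrt{z_1}\pm\dots\pm\sqrt{z_{k+1}}$ to these roots. Each following discriminant removes one $z_j$ and averages two conjugate roots. This doubles the number of independent square roots $\sqrt{x_1+\rho}$ in the sum, until all $N$ occur. No ordering can avoid these discriminants.

### 5.3. The gap theorems

**Theorem 5.1.** *Given an instance and $k\ge1$, one can compute, in time polynomial in $k$ and the length of the instance, a set $P$ of integer polynomials of total degree at most two in $n=2r+3k+8$ variables and a sample $s\in\mathbb Z^n$ such that:*

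*(a) every run on $(P,s)$ returns an open cell, and none of its polynomials vanishes at $s$;*

*(b) a plain run that selects a solution has fewer than $3n$ polynomials, all of total degree at most two;*

*(c) a run that selects a non-solution has at least $2^{2^k-2k}$ polynomials, one of which has degree at least $2^{2^k}$.*

*Proof.* Let $P$ consist of the switch and $D_k$. By Lemma 5.1 and Proposition 5.1, all levels of every run are regular, which gives (a). In case (b) the run has $(6r+4)+(3k+3)<3n$ polynomials. In case (c) the switch passes down $q$, and Proposition 5.1(b) applies. ∎

For an instance of length $L$, choose $k=L^2$. Then $k=(1/3-o(1))n$, and both bounds in (c) are $2^{2^{(1/3-o(1))n}}$. A solvable instance has a run as in (b). For an unsolvable instance, every run is as in (c). The two cases are therefore NP-hard to distinguish.

**Theorem 5.2.** *It is NP-hard to decide, for polynomials of total degree at most two and an integer sample, whether some run returns a cell. More precisely, an instance can be turned in polynomial time into such an input on which every plain run that selects a solution returns a cell, and every run that selects a non-solution returns FAIL.*

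*Proof.* Below the switch put $x_1\prec x_2\prec x_3\prec t_0$, with $s_1=s_2=s_3=0$. Add the polynomial $t_0-2-x_1x_3-x_2$. If $q$ is absent, this polynomial passes nothing down, and a cell is returned.

If $q$ is present, the level of $t_0$ is regular and both its polynomials have a root. Lemma 2.1(c) forces the irreducible resultant $x_1x_3+x_2$. The rules of [1] require a resultant to be order-invariant. As this one vanishes at $s$, they then require it to be delineable, and hence not nullified. But it vanishes identically over $(s_1,s_2)$, so the run returns FAIL. Lemma 5.1 completes the proof. ∎

## 6. Consequences for heuristics

### 6.1. Polynomial-time heuristics

A *polynomial-time heuristic* receives $P$, $s$ and everything computed so far. It returns the bounds and ordering of the current level in time polynomial in the size of these data.

**Corollary 6.1.** *Assume P ≠ NP. For every polynomial-time heuristic there are infinitely many inputs of each of the following kinds.*

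*(a) The input is quadratic and has a run with fewer than $3n$ polynomials of degree at most two. The run of the heuristic reaches degree at least $2^{2^{(1/3-o(1))n}}$ and has at least that many polynomials.*

*(b) The input is linear, and the volume found by the heuristic is smaller than the best one by a factor exponential in the input length.*

*(c) The input is quadratic, some run returns a cell, and the run of the heuristic returns FAIL.*

*Moreover, no algorithm, with or without backtracking, always writes down a complete run in time polynomial in the input length plus the length of the shortest complete run.*

*Proof.* Each of the top $r$ levels has four linear polynomials and passes down at most six. So the heuristic can be simulated on these levels in polynomial time, which yields the selected set. If this set were a solution for all but finitely many solvable instances, SUBSET SUM would be in P. Now apply Theorems 5.1, 4.1 and 5.2 to the solvable instances on which it is not.

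For the last claim use Theorem 5.1 with $k=L^2$. A solvable instance has a run of polynomial length, so the algorithm would finish within a known polynomial bound. For large $L$, a run that selects a non-solution is too long to be written in that time. Stopping the algorithm at the bound and testing the selected set would decide SUBSET SUM. ∎

### 6.2. Heuristics with bounded lookahead

A heuristic has *lookahead $d$* if its choice on level $i$ depends only on $s$, its earlier choices, and the polynomials of level at least $i-d$ that are present at that moment. It may be randomized and may take any amount of time. The heuristics of [1] have lookahead $0$.

**Corollary 6.2.** *Fix one of the three constructions and its parameter, a heuristic with lookahead $d$, and $r\ge\max(d,1)$. There is a solvable instance with $r$ numbers below $2^r$ on which the heuristic selects a solution with probability at most $2^{-r}$.*

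*Proof.* Take $a_j=2^{j-1}$. Each target $T\in\{0,\dots,2^r-1\}$ has exactly one solution. The sample does not depend on $T$. The target appears only on the level of $w$, which is more than $r$ levels below every $b_j$. So the distribution of the selected set is the same for all targets, and some set has probability at most $2^{-r}$. ∎

**Example 6.1.** On the levels of the $b_j$, BIGGEST CELL and LOWEST DEGREE BARRIERS are plain and select the empty set. CHAIN is plain and selects all indices. FULL also selects all indices. Take $(a_1,a_2)=(1,2)$ in Theorem 5.1 and let $k$ grow. The number of polynomials then grows as follows.

| Target | BIGGEST CELL, LOWEST DEGREE BARRIERS | CHAIN | Best run |
|---|---|---|---|
| $T=0$ | linear | doubly exponential | linear |
| $T=3$ | doubly exponential | linear | linear |
| $T=1$ | doubly exponential | doubly exponential | linear |

For $T=1$, FULL is doubly exponential as well. So even the virtual best of all four heuristics is doubly exponentially far from the best run.

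### 6.3. Auxiliary polynomials

The proof system of [1] also admits roots of polynomials that belong neither to the input nor to the projection. Promies et al. [9] add linear polynomials of this kind and evaluate them experimentally. Our construction shows that this freedom can save a doubly exponential factor over the best ordering.

**Example 6.2.** Take the unsolvable instance $a_1=2$, $T=1$ in Theorem 5.1. Every run has at least $2^{2^k-2k}$ polynomials. The roots in $b_1$ are $-2$, $0$, $4$ and $c_1$, the last with value $6$.

Now add the polynomial $b_1-2$ and choose the pairs $(-2,0)$, $(0,2)$, $(0,4)$ and $(2,c_1)$. Only $c_1-2$ is passed down, and then only $w-2$. Since $2=2T$, the switch passes down nothing, as in the proof of Lemma 5.1. The construction returns an open cell after fewer than $3n$ polynomials of degree at most two. The added polynomial does not even bound the cell.

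## 7. Conclusions and future work

### 7.1. Future work

Example 6.2 shows that our reduction breaks when auxiliary polynomials are allowed. We do not know how hard it is to choose them optimally, say when the cell must contain a given box. We have also not analysed the cyclic orderings of [8].

Our results concern one call of the construction in the worst case. They leave open whether inputs that arise in SMT solving have a structure on which good orderings can be found with a guarantee.

### 7.2. Conclusion

With a fixed variable ordering and no auxiliary polynomials, root orderings can decide between a linear and a doubly exponential projection, between a large and a small cell, and between success and failure. The resultants of one level can be minimized efficiently. Across levels, no heuristic with bounded lookahead can guarantee the good outcome in any of the three cases, and no polynomial-time heuristic can unless P = NP.

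## References

[1] J. Nalbach, E. Ábrahám, P. Specht, C. W. Brown, J. H. Davenport, M. England. Levelwise construction of a single cylindrical algebraic cell. *J. Symbolic Comput.* 123 (2024). arXiv:2212.09309.

[2] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, 1975.

[3] D. Jovanović, L. de Moura. Solving non-linear arithmetic. In *IJCAR 2012*.

[4] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[5] C. W. Brown, M. Košta. Constructing a single cell in cylindrical algebraic decomposition. *J. Symbolic Comput.* 70 (2015).

[6] C. W. Brown, G. C. Daves. Applying machine learning to heuristics for real polynomial constraint solving. In *ICMS 2020*.

[7] C. P. Perkampus. *Speeding up single cell construction via combinatorial optimization.* Bachelor's thesis, RWTH Aachen University, 2024.

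[8] J. Nalbach, L. Michel, E. Ábrahám, C. W. Brown, J. H. Davenport, M. England, P. Mathonet, N. Zénaïdi. Projective delineability for single cell construction. In *SC² 2025*. arXiv:2508.00512.

[9] V. Promies, J. Nalbach, E. Ábrahám, P. Wagner. More is less: Adding polynomials for faster explanations in NLSAT. arXiv:2512.14269, 2025.

[10] J. H. Davenport, J. Heintz. Real quantifier elimination is doubly exponential. *J. Symbolic Comput.* 5 (1988).

[11] C. W. Brown, J. H. Davenport. The complexity of quantifier elimination and cylindrical algebraic decomposition. In *ISSAC 2007*.

[12] A. Atserias, M. Müller. Automating resolution is NP-hard. *J. ACM* 67 (2020).

[13] E. R. Berlekamp. Factoring polynomials over large finite fields. *Math. Comp.* 24 (1970).

[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

## Appendix A. Growth of the dormant system

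We prove Proposition 5.1(b). Besides finding the large polynomials, we must control every other polynomial that a run may produce. If one of them vanished at $s$, the run could use the rules for sections and skip discriminants.

Let $N=2^k\ge2$, $\delta=2^{1/(2N)}$, and let $\zeta$ be a primitive $2N$-th root of unity. The roots of $X^N-2$ are $\rho_a=\delta^2\zeta^{2a}$ for $a\in\mathbb Z/N$. Let $\Gamma$ be the Galois group of this polynomial, acting on the indices $a$. It is transitive by Eisenstein's criterion, and $|\Gamma|=[\mathbb Q(\delta^2,\zeta^2):\mathbb Q]\le N^2/2$.

Put $K=\mathbb Q(x_1,x_2,z_1,\dots,z_{k+1})$, and fix square roots
$$\theta_a=\sqrt{x_1+\rho_a},\qquad \omega_j=\sqrt{z_j}$$
in an algebraic closure. A *form* is a $\mathbb Q$-linear combination of $x_2$, the $\theta_a$ and the $\omega_j$.

**Lemma A.1.** *The extension $K(\theta,\omega)/K$ is Galois. Its automorphisms are exactly the maps $\theta_a\mapsto\pm\theta_{\tau(a)}$, $\omega_j\mapsto\pm\omega_j$ with $\tau\in\Gamma$ and arbitrary, independent signs.*

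*Proof.* The extension is the splitting field of $((X^2-x_1)^N-2)\prod_j(X^2-z_j)$, and it contains all $\rho_a$. So every automorphism has the stated shape, and every $\tau\in\Gamma$ occurs. The radicands $x_1+\rho_a$ and $z_j$ are pairwise non-associate primes of $\mathbb Q(\rho)[x_1,x_2,z]$. Hence no non-empty product of distinct radicands is a square in $K(\rho)$. By Kummer theory, all sign changes occur. ∎

**Lemma A.2.** *Evaluation at $s$ extends to a ring homomorphism $\mathbb Q[x_1,x_2,\theta,\omega]\to\mathbb C$. The images of $x_2$, the $\theta_a$ and the $\omega_j$ are linearly independent over $\mathbb Q$.*

*Proof.* The ring is integral over $\mathbb Q[x_1,x_2,z]$, so an extension exists. It is injective on the subfield $\mathbb Q(\rho)$. Since $s_1=0$, the images are, up to order and signs,
$$1,\qquad \delta\zeta^a\quad(0\le a<N),\qquad \sqrt{\pi_j}\quad(1\le j\le k+1).$$
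Suppose that $e+\delta\sum_a e_a\zeta^a+\sum_j e_j'\sqrt{\pi_j}=0$ with rational coefficients.

The splitting field $\mathbb Q(\delta,\zeta)$ of $X^{2N}-2$ is unramified at every odd prime. If $e'_j\neq0$, then $\sqrt{\pi_j}$ would lie in the field generated by $\delta$, $\zeta$ and the other $\sqrt{\pi_i}$. That field is unramified at $\pi_j$, so all $e_j'$ vanish.

Next, $\mathbb Q(\delta)$ is not normal over $\mathbb Q$, because it is real and $2N\ge4$. All subfields of $\mathbb Q(\zeta)$ are normal, so $\delta\notin\mathbb Q(\zeta)$. It follows that $\sum_a e_a\zeta^a=0$ and $e=0$. Finally, $\zeta$ has degree $N$ over $\mathbb Q$, so all $e_a$ vanish. ∎

In particular, $x_2$, the $\theta_a$ and the $\omega_j$ are themselves linearly independent. To a form $\lambda$ that involves $x_2$ or some $\omega_j$ we attach a polynomial $[\lambda]$ as follows.

- Suppose that $j$ is the largest index for which $\omega_j$ occurs. Then $\lambda$ is a rational multiple of $\omega_j-\mu$, where the form $\mu$ does not involve $\omega_j$. Let $[\lambda]$ be the minimal polynomial of $\mu^2$ over $\mathbb Q(x_1,x_2,z_1,\dots,z_{j-1})$, written in the variable $z_j$.
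- Suppose that no $\omega_j$ occurs. Then $\lambda$ is a rational multiple of $x_2-\mu$, where $\mu$ involves only the $\theta_a$. Let $[\lambda]$ be the minimal polynomial of $\mu$ over $\mathbb Q(x_1)$, written in the variable $x_2$.

In both cases $\mu$ is integral over the polynomial ring in the lower variables. So $[\lambda]$ is an irreducible element of $\mathbb Q[x_1,x_2,z]$ with leading coefficient $1$. The minimal polynomial stays irreducible over the purely transcendental extension $K$, so Lemma A.1 describes its zeros.

We call $G\in\mathbb Q[x_1,x_2,z]$ *split* if it is a non-zero rational multiple of a product of non-zero forms.

**Lemma A.3.** *Let $R$ be the polynomial ring in $x_2,\omega_1,\dots,\omega_{k+1}$ over the field $\mathbb Q(x_1,\theta)$.*

*(a) If $[\lambda]$ is defined and $\lambda$ divides $G\in\mathbb Q[x_1,x_2,z]$ in $R$, then $[\lambda]$ divides $G$.*

*(b) An irreducible factor of a split polynomial does not vanish at $s$. It either lies in $\mathbb Q[x_1]$ or equals some $[\lambda]$.*

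*(c) The discriminant of $[\lambda]$ is split. So is the resultant of two distinct polynomials $[\lambda]$, $[\lambda']$ of the same level.*

*Proof.* (a) Let $\lambda=\omega_j-\mu$. Substituting $\mu$ for $\omega_j$ shows that $G$ vanishes at $z_j=\mu^2$. The same then holds for each coefficient of $G$ as a polynomial in $z_{j+1},\dots,z_{k+1}$. Each of these coefficients is therefore divisible by the monic polynomial $[\lambda]$. The case $\lambda=x_2-\mu$ is the same.

(b) By Lemma A.2, a split polynomial does not vanish at $s$, and so neither does a factor. An irreducible factor $g\notin\mathbb Q[x_1]$ is a non-unit of the factorial ring $R$. Each non-zero form is a unit or a prime of $R$. Hence some prime form $\lambda$ divides $g$, and $g=[\lambda]$ by (a).

(c) By Lemma A.1, the zeros of these polynomials are forms on level 2 and squares of forms on the level of a $z_j$. The difference of two distinct zeros is thus a non-zero form or a product of two. Up to sign, the discriminant and the resultant are products of such differences. ∎

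*Proof of Proposition 5.1(b).* We follow an arbitrary run downwards.

*Levels of the $t_j$.* By induction, the level of $t_j$ contains exactly two polynomials: the member of $D_k$ and the irreducible polynomial $t_j^{2^j}-2$. Both are monic, are non-zero at $s$, have a real root and have constant discriminant. By Lemma 2.1(c), their resultant is passed down. It is $t_{j+1}^{2^{j+1}}-2$ for $j<k$, and $(y_0^2-x_1)^N-2$ for $j=k$.

*Levels of the $y_j$.* For $0\le j\le k+1$ put
$$F_j(X)=\prod\,(X\pm\theta_a\pm\omega_1\pm\dots\pm\omega_j),$$
with the product over all $a$ and all signs. Its zeros are distinct and form one Galois orbit. So $F_j$ is a monic irreducible polynomial with coefficients in $\mathbb Q[x_1,z_1,\dots,z_j]$. The polynomial passed down by the level of $t_k$ is $F_0(y_0)$.

Suppose that the level of $y_j$ contains exactly $F_j(y_j)$ and $(y_j-y_{j+1})^2-z_{j+1}$. The polynomial $F_j(x_2)$ is split, and $y_j$ has the same sample value as $x_2$. So $F_j(y_j)$ does not vanish at $s$. The other polynomial has the value $-\pi_{j+1}$, and the level is regular.

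Over the sample, the two polynomials have the real roots $\delta+\sqrt{\pi_1}+\dots+\sqrt{\pi_j}$ and $1+\sqrt{\pi_{j+1}}$ respectively. Lemma 2.1(c) therefore forces their resultant
$$F_j(y_{j+1}+\omega_{j+1})\,F_j(y_{j+1}-\omega_{j+1})=F_{j+1}(y_{j+1}).$$
Both discriminants are split and involve none of $y_0,\dots,y_k$. This carries the induction through to $j=k$.

*The remaining levels are regular.* So far they have received only irreducible factors of split polynomials. By Lemma A.3(b), such a factor is non-zero at $s$, and it is monic if its level is at least 2. By Lemma A.3(c), whatever a level passes down is again a factor of a split polynomial. Hence all remaining levels are regular for every choice of orderings. In particular, (R3) applies to each of them above level 1, and every discriminant there is computed.

*Averaging conjugates.* For a form $\eta$ in the $\theta_a$ alone, write
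$$\lambda_j(\eta)=x_2-\eta-\omega_1-\dots-\omega_j .$$
We claim the following.

$(\ast)$ *If $j\ge1$, the run contains $[\lambda_j(\eta)]$, and $\eta'\ne\eta$ is a conjugate of $\eta$, then the run contains $[\lambda_{j-1}(\tfrac{\eta+\eta'}2)]$.*

By Lemma A.1, some automorphism maps $\eta$ to $\eta'$ and fixes every $\omega_i$. So $\lambda_{j-1}(\eta)^2$ and $\lambda_{j-1}(\eta')^2$ are both zeros of $[\lambda_j(\eta)]$. Their difference is
$$2(\eta'-\eta)\,\lambda_{j-1}\!\left(\tfrac{\eta+\eta'}2\right)\ne0,$$
and it divides the discriminant in $R$. Now $(\ast)$ follows from Lemma A.3(a) and (R3).

*The degree.* For $0\le i\le k$ let $H_i=\{a:\rho_a^{2^i}=\rho_0^{2^i}\}$, the subgroup of $\mathbb Z/N$ of order $2^i$. Put
$$\eta_i=2^{-i}\sum_{a\in H_i}\theta_a .$$
For $i<k$, choose $b\in H_{i+1}\setminus H_i$ and $\tau\in\Gamma$ with $\tau(0)=b$. Then
$$\tau(H_i)=\{a:\rho_a^{2^i}=\rho_b^{2^i}\}=H_{i+1}\setminus H_i .$$
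Thus $\eta_{i+1}$ is the average of $\eta_i$ and a conjugate different from $\eta_i$.

The run contains the irreducible polynomial $F_{k+1}(x_2)$, which equals $[\lambda_{k+1}(\eta_0)]$ by Lemma A.3(a). Applying $(\ast)$ $k$ times shows that it contains $[\lambda_1(\eta_k)]$. The zeros of this polynomial in $z_1$ are
$$\Big(x_2-\frac1N\sum_{a\in\mathbb Z/N}\pm\,\theta_a\Big)^2,$$
with independent signs. They are pairwise distinct, so its degree in $z_1$ is $2^N$.

*The number of polynomials.* Let $J$ be a proper subset of $\mathbb Z/N$. Apply $(\ast)$ once more, with the conjugate of $\eta_k$ obtained by changing the signs outside $J$. This shows that level 2 contains
$$\Big[\,x_2-\frac1N\sum_{a\in J}\theta_a\Big].$$
Two subsets give the same polynomial only if their sums are conjugate. By Lemma A.1 they then lie in the same orbit of $\Gamma$. Level 2 therefore contains at least $(2^N-1)/|\Gamma|\ge2^N/N^2$ polynomials. ∎
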